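\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\begin{document}

\title{\textsc{How Often Can One Get the Distribution of a Post-Model-Selection Estimator Right?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb and P\"otscher showed that the unconditional distribution function of a post-model-selection estimator cannot be estimated uniformly consistently. Their lower bound for the local minimax probability of an error exceeding $\delta$ approaches $1/2$ as $\delta\to0$. We show that this probability in fact approaches $1$, and we find the exact rate. In large samples, the best attainable worst-case probability of an error of at most $\delta$ is of order $\delta$ for one value of the distribution function and of order $\delta^{d}$ for the whole distribution. Under a rank condition it is of order $\delta^{\min\{m,d\}}$ for $m$ values at almost any arguments. We compute the integer $d$ for every limiting design and every parameter value, for general-to-specific testing, all-subsets AIC, and thresholding. For generic designs it is the number of regressors that the procedure may correctly discard, even if the parameter of interest is a scalar. The bounds remain sharp when independent replications of the sample are available. For generic designs, the parametric bootstrap from the unrestricted model attains the order $\delta^d$.

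\medskip
{\footnotesize\noindent\textsc{Mathematics Subject Classification:} 62C20, 62F12, 62F40, 62J05.}
\end{abstract}

\section{Introduction and Overview}

When the same data are used to choose regressors and to estimate their coefficients, the resulting estimator has a non-normal distribution that depends on the unknown parameters. Anyone who wants to report this distribution must estimate it. It is known that this cannot be done reliably. The present paper determines how unreliable the best possible estimator is.

The distributions themselves are described in Sen (1979), P\"otscher (1991), Leeb and P\"otscher (2003), and Leeb (2006). The closest predecessor of our work is Leeb and P\"otscher (2008), henceforth LP. Let $G_{n,\vartheta,\sigma}$ be the cumulative distribution function (cdf) of a centered and scaled linear function of the post-model-selection estimator in a Gaussian regression. Under a correlation condition, LP's Theorem~2.3 shows that a \emph{consistent} estimator of $G_{n,\vartheta,\sigma}(t)$ errs by a fixed amount with worst-case probability tending to one. For \emph{arbitrary} estimators it gives, for a suitable $\rho$,
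\begin{equation}\label{old}
\sup_{\delta>0}\ \liminf_{n\to\infty}\ \inf_{\hat G_n}\ \sup_{\|\vartheta-\theta\|<\rho/\sqrt n}
P_{n,\vartheta,\sigma}\big(|\hat G_n(t)-G_{n,\vartheta,\sigma}(t)|>\delta\big)\ \ge\ \frac12 .
\end{equation}
Their Theorem~3.1 carries this over from general-to-specific testing to AIC and related procedures, at parameters $\theta$ with exactly one zero coordinate. Parallel results exist for conditional distributions (Leeb and P\"otscher (2006b)), shrinkage estimators (Leeb and P\"otscher (2006a)), and model averaging (P\"otscher (2006)). P\"otscher and Leeb (2009) and P\"otscher and Schneider (2009) give finite-sample versions for penalized estimators in orthogonal designs. To our knowledge, the bounds for arbitrary estimators of the cdf in this literature stop at $1/2$ and come without matching upper bounds. They leave open whether some inconsistent estimator is very accurate half of the time, and they do not distinguish between one doubtful regressor and twenty.

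The simplest form of our answer concerns the coefficient of the first of $P$ regressors. Suppose that the other $P-1$ regressors are subject to general-to-specific testing and that their coefficients in $\theta$ vanish. For a generic design, any $\rho>0$, and any distinct real numbers $t_1,\dots,t_m$, we show that
\begin{equation}\label{new}
\sup_{\hat G_n}\ \inf_{\|\vartheta-\theta\|<\rho/\sqrt n}
P_{n,\vartheta,\sigma}\Big(\max_{l\le m}|\hat G_n(t_l)-G_{n,\vartheta,\sigma}(t_l)|\le\delta\Big)
\ \asymp\ \delta^{\min\{m,P-1\}} .
\end{equation}
Here $\asymp$ means that the lower and upper limits as $n\to\infty$ lie between constant multiples of the right-hand side, for all $0<\delta\le1$. For the entire cdf the order is $\delta^{P-1}$. In particular, the left-hand side of (\ref{old}) equals $1$. This last conclusion holds under exactly the hypotheses of LP.

For non-generic designs, $P-1$ is replaced by an integer $d$ that depends on the selection procedure. For general-to-specific testing it is read off from a sequence of partial covariances. For all-subsets AIC and for thresholding it is the size of a connected component of a covariance graph. No restriction is placed on the number of zero coordinates of $\theta$.

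Our impossibility bounds use the classical bound on the success probability in a test of many hypotheses by the integral of the largest likelihood. See Guntuboyina (2011) for this testing problem, and Esposito, Vandenbroucque, and Gastpar (2023) and Esposito (2026) for versions phrased in terms of maximal leakage. From Appendix~A of LP we take the representation of the general-to-specific limit by independent normal variables, and the device of sending a local parameter to infinity. The main new step is to compute the dimension of the family of limit distributions. It turns out that the distribution of a single scalar estimator can carry $P-1$ independent parameters.

Section~\ref{gs} treats general-to-specific testing, and Section~\ref{aic} treats AIC and thresholding. Section~\ref{rem} contains remarks on the scope of the results, and Section~\ref{con} concludes. Proofs are in the appendices. As to notation, $\Phi$ and $\phi$ are the standard normal cdf and density, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors are coordinatewise. Index sets used as subscripts select subvectors and submatrices. The letter $C$ denotes finite positive constants that may change from line to line. Results of LP are numbered as in the arXiv version.

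\section{Results for General-to-Specific Model Selection}\label{gs}

Let
\[
Y=X\theta+u,\qquad u\sim N(0,\sigma^2I_n),
\]
where $X$ is a non-stochastic $n\times P$ matrix of rank $P<n$ and $Q_n=X'X/n$ converges to a positive definite matrix $Q$. The first $\Oo$ regressors, $0\le\Oo<P$, are always retained. For $S\subseteq\{\Oo+1,\dots,P\}$, let $\hat\theta^S\in\R^P$ be the least-squares estimator under the restriction $\theta_S=0$, and let $RSS(S)$ be its residual sum of squares. Put $\hat\theta=\hat\theta^{\emptyset}$ and $\hat\sigma^2=RSS(\emptyset)/(n-P)$. Let $M_p$ be the set of vectors in $\R^P$ whose last $P-p$ coordinates vanish.

We describe a selection procedure by the set $\hat S$ of regressors that it deletes. The procedure of this section is the one in Section~2 of LP.

\begin{description}
\item[(GS)] Let $T_p$ be the $t$-statistic of the $p$-th coefficient in the regression on the first $p$ regressors, computed with $\hat\sigma$. Given constants $0<c_p<\infty$, let $\hat p$ be the largest $p>\Oo$ with $|T_p|\ge c_p$, or $\hat p=\Oo$ if there is none. Set $\hat S=\{\hat p+1,\dots,P\}$.
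\end{description}

\subsection{The Estimation Problem}

Fix a $k\times P$ matrix $A$ of rank $k\ge1$. When the true coefficient vector is $\vartheta$, the estimand is the cdf
\begin{equation}\label{cdf}
G_{n,\vartheta,\sigma}(t)=P_{n,\vartheta,\sigma}\big(\sqrt nA(\hat\theta^{\hat S}-\vartheta)\le t\big),\qquad t\in\R^k .
\end{equation}
The estimation error is measured by one of the following distances $D$:
\begin{gather*}
D_{t_1,\dots,t_m}(G,G')=\max_{l\le m}|G(t_l)-G'(t_l)|,\qquad D_\infty(G,G')=\sup_t|G(t)-G'(t)|,\\
D_{BL}(G,G')=\sup\Big\{\Big|\int f\,d(G-G')\Big|:\ |f|\le1,\ f\text{ is $1$-Lipschitz}\Big\},
\end{gather*}
or the total variation distance $D_{TV}$. The distance $D_{BL}$ metrizes weak convergence. For the first distance an estimator is any $\R^m$-valued statistic, and for the others it is a random cdf. Estimators may be randomized.

We allow the estimator to use $L\ge1$ independent copies of $Y$, with joint law $P^L_{n,\vartheta,\sigma}$. The estimand remains (\ref{cdf}), so that $L=1$ is the problem studied by LP. For fixed $\theta$, $\sigma$, $\rho$, and $D$, define the optimal worst-case success probability
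\begin{equation}\label{succ}
s_n(\delta,L)=\sup_{\hat G_n}\ \inf_{\|\vartheta-\theta\|<\rho/\sqrt n}
P^L_{n,\vartheta,\sigma}\big(D(\hat G_n,G_{n,\vartheta,\sigma})\le\delta\big).
\end{equation}
The local minimax probability of an error exceeding $\delta$ is $1-s_n(\delta,L)$. We say that the problem \emph{has exponent $r$} if there is a constant $C$ such that, for all $\delta>0$ and all $L\ge1$,
\begin{align}
\limsup_{n\to\infty}s_n(\delta,L)&\le C\min\{1,\delta\sqrt L\}^{r},\label{up}\\
\liminf_{n\to\infty}s_n(\delta,L)&\ge C^{-1}\min\{1,\delta\sqrt L\}^{r}.\label{low}
\end{align}

\subsection{Exact Performance Limits}

Let $p_*$ be the smallest $p\ge\Oo$ with $\theta\in M_p$, and set $J=\{p_*+1,\dots,P\}$. These are the regressors that the procedure can delete without losing $\theta$. For $r\in J$ put
\[
C^{(r)}=A[r]\,Q[r:r]^{-1}e_r .
\]
Here $A[r]$ consists of the first $r$ columns of $A$, $Q[r:r]$ is the leading $r\times r$ block of $Q$, and $e_r$ is the $r$-th standard basis vector. Call $r$ \emph{active} if $r\in J$ and $C^{(r)}\ne0$. Define
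\begin{equation}\label{dgs}
K=\{r\in J:\ r\text{ is active or }r-1\text{ is active}\},\qquad d=|K| .
\end{equation}
The hypotheses of LP's Theorem~2.3 say precisely that $d\ge1$. In that case let $q^*$ be the largest active index. Some of our statements use the full-rank condition
\begin{equation}\tag{F}
\text{the columns of $A$ with indices outside $J$ span }\R^k .
\end{equation}
It holds, for instance, whenever $A\theta$ consists of coefficients of regressors that are always retained.

\begin{theorem}\label{main}
Consider procedure (GS). Let $\theta\in\R^P$ and $\sigma>0$, and suppose that $d\ge1$.
\begin{enumerate}
\item For every $t\in\R^k$ there is a $\rho_0<\infty$ such that the problem with $D=D_t$ has exponent $1$ whenever $\rho_0\le\rho<\infty$. Under (F) this holds for all $0<\rho<\infty$. Both statements remain true if $\vartheta$ in (\ref{succ}) is restricted to $M_{q^*}$.
\item Assume (F) and let $m\ge1$. For Lebesgue-almost every $(t_1,\dots,t_m)$ and all $0<\rho<\infty$, the problem with $D=D_{t_1,\dots,t_m}$ has exponent $\min\{m,d\}$. If $k=1$, this holds for every choice of distinct $t_1,\dots,t_m$.
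\item For all $0<\rho<\infty$, the problem with $D=D_{BL}$ has exponent $d$. For $D_\infty$ and $D_{TV}$, the bound (\ref{up}) holds with $r=d$, and under (F) so does (\ref{low}).
\end{enumerate}
The constants $C$ and $\rho_0$ depend on $\theta$ only through $J$. The bound (\ref{low}) is attained by non-randomized estimators.
\end{theorem}

With $L=1$, part (a) gives, under the hypotheses of LP's Theorem~2.3,
\[
\liminf_{n\to\infty}\ \inf_{\hat G_n}\ \sup_{\substack{\vartheta\in M_{q^*}\\ \|\vartheta-\theta\|<\rho_0/\sqrt n}}
P_{n,\vartheta,\sigma}\big(|\hat G_n(t)-G_{n,\vartheta,\sigma}(t)|>\delta\big)\ \ge\ 1-C\delta .
\]
A number drawn uniformly from $[0,1]$ succeeds with probability at least $\min\{1,\delta\}$. In the worst case, therefore, the data improve on a blind guess by at most a constant factor.

The remaining case $d=0$ is easy; compare Proposition~2.5 of LP.

\begin{proposition}\label{zero}
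If $d=0$, then $s_n(\delta,L)\to1$ for all $\delta>0$, $L\ge1$, $0<\rho<\infty$, and each of the distances above.
\end{proposition}

The estimators used to prove (\ref{low}) depend on $\theta$, $\sigma$, and $\delta$, as (\ref{succ}) permits. Usually a familiar estimator that needs none of these is of optimal order as well.

\begin{proposition}\label{boot}
Suppose that $d\ge1$ and that every element of $K$ is active. Let $\bar\theta$ be the average of the $L$ unrestricted least-squares estimators, and compute $\hat\sigma$ from the first sample. Then the parametric bootstrap estimator $G_{n,\bar\theta,\hat\sigma}$ attains (\ref{low}) with $r=d$ for $D_{BL}$, and under (F) also for $D_\infty$ and $D_{TV}$.
\end{proposition}

By contrast, LP's Theorem~2.3 implies that for $L=1$, small $\delta$, and large $\rho$, the worst-case success probability of an estimator that is consistent in $D_\infty$ tends to zero.

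\medskip\noindent\textbf{Example 1:} \emph{(One coefficient)} Let $\Oo=1$, $A=(1,0,\dots,0)$, and $\theta\in M_1$. Then (F) holds and $C^{(r)}=(Q[r:r]^{-1})_{1r}$. For almost every $Q$, and for equicorrelated regressors with non-zero correlation, all $r\ge2$ are active. Hence $d=P-1$, which gives (\ref{new}).

\medskip\noindent\textbf{Example 2:} \emph{(The whole coefficient vector)} For $A=I_P$ every element of $J$ is active, whatever $Q$ may be. Hence $d=P-p_*$.

\section{Extensions to AIC and Thresholding}\label{aic}

We now turn to two procedures that may delete any subset of $\{\Oo+1,\dots,P\}$. In both cases the selected model is fitted by least squares, and (\ref{cdf}) and (\ref{succ}) keep their meaning.

\begin{description}
\item[(IC)] $\hat S$ minimizes $\log RSS(S)-|S|\Upsilon_n/n$, where $\Upsilon_n\to\Upsilon\in(0,\infty)$. Ties are broken by a fixed ordering of the subsets. AIC is the case $\Upsilon_n=2$.
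\item[(TH)] $\hat S$ consists of those $j>\Oo$ whose $t$-statistic in the unrestricted model is less than $c_j$ in absolute value, where $0<c_j<\infty$.
\end{description}

For these procedures set $J=\{j>\Oo:\theta_j=0\}$. Form a graph on $\{0\}\cup J$, where the vertex $0$ represents the parameter of interest. Join $0$ and $j$ if $AQ^{-1}e_j\ne0$, and join distinct $i,j\in J$ if $(Q^{-1})_{ij}\ne0$. Define
\begin{equation}\label{dic}
K=\{j\in J:\ j\text{ is connected to }0\text{ by a path}\},\qquad d=|K| .
\end{equation}
Condition (F) now refers to this set $J$.

\begin{theorem}\label{main2}
Consider (IC) or (TH). Let $\theta\in\R^P$ and $\sigma>0$, and define $d$ by (\ref{dic}). If $d=0$, the conclusion of Proposition~\ref{zero} holds. If $d\ge1$, then:
\begin{enumerate}
\item For every $t\in\R^k$, the problem with $D=D_t$ has exponent $1$ for all sufficiently large finite $\rho$, and under (F) for all $0<\rho<\infty$.
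\item Under (F), for almost every $(t_1,\dots,t_m)$ and all $0<\rho<\infty$, the problem with $D=D_{t_1,\dots,t_m}$ has exponent $\min\{m,d\}$.
\item The conclusions of Theorem~\ref{main}(c) and of Proposition~\ref{boot} hold.
\end{enumerate}
\end{theorem}

\noindent\textbf{Example 3:} \emph{(The procedure matters)} In Example~1 let $P\ge3$ and $Q_{ij}=\varrho^{|i-j|}$ with $0<|\varrho|<1$. Each $Q[r:r]^{-1}$ is tridiagonal with non-zero entries next to the diagonal. For (GS) only the index $2$ is active, so $K=\{2,3\}$ and $d=2$. For (IC) and (TH) the graph is the path $0,2,3,\dots,P$, so $d=P-1$. For the same coefficient and the same design, the optimal success probability for the whole cdf is thus of order $\delta^2$ after sequential testing and of order $\delta^{P-1}$ after AIC.

\section{Remarks on the Scope of the Results}\label{rem}

\begin{remark}\normalfont
Theorem~3.1 of LP concerns a parameter $\theta$ whose only zero coordinate is $\theta_i$, where $AQ^{-1}e_i\ne0$. It covers every procedure that, under $\theta$, asymptotically chooses between the full model and the model without regressor $i$ by a $t$-test with a fixed positive critical value. Appendix~D of LP shows that, after reordering the regressors, the resulting cdf differs from that of (GS) with $\Oo=P-1$ by $o(1)$ in total variation, uniformly over $\|\vartheta-\theta\|<\rho/\sqrt n$. The proof of Theorem~\ref{main} uses the finite-sample cdf only through an approximation of this kind. Hence the exponent is $1$ for all these procedures, and the bound $1/2$ in that theorem can also be replaced by $1$.
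\end{remark}

\begin{remark}\normalfont
Condition (F) cannot simply be omitted from Theorem~\ref{main}(c). Take $P=1$, $\Oo=0$, $A=1$, and $\theta=0$. The limit cdf under $\vartheta=\gamma/\sqrt n$ has exactly one jump. It is located at $-\gamma$, and its height is bounded below for $|\gamma|<\rho$. Any two of these cdfs are therefore at least a fixed distance apart in $D_\infty$. For small $\delta$, inequality (\ref{test}) below applies with arbitrarily large $N$, so $s_n(\delta,L)\to0$.
\end{remark}

\begin{remark}\normalfont
For $k>1$, distinctness of the arguments is not enough in Theorem~\ref{main}(b). Let $\Oo=2$ and $A=(I_2:0)$, and let the second regressor be orthogonal to all others. The limit cdf then factors, and its second factor is free of the local parameter. Its values at arguments with a common first coordinate are known multiples of one another, so they count as a single value.
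\end{remark}

\begin{remark}\normalfont
The bound (\ref{up}) persists if the parameter set is enlarged or $\sigma$ is unknown. If $d\ge1$, it shows that any fixed positive success probability requires at least a constant times $\delta^{-2}$ replications of the entire sample. Throughout, $P$ is fixed and $n\to\infty$ is taken first. We determine the exact order in $\delta$ and $L$, but not the best constants.
\end{remark}

\section{Conclusions}\label{con}

The constant $1/2$ in the impossibility theorem of Leeb and P\"otscher can be replaced by $1$. The speed at which this limit is approached measures the difficulty of the problem. For one value of the cdf it is linear in the error tolerance. For the whole distribution, each element of the set $K$ costs one more factor of the tolerance, and the set $K$ can be computed from the design, the selection procedure, and the zero pattern of the parameter. No resampling scheme or other estimator avoids this cost. For AIC, for thresholding, and for sequential testing in generic designs, the plain parametric bootstrap already has the optimal order.

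\appendix

\section{Auxiliary Lemmas}

The three procedures are treated together, each with its own $J$ and $K$. Put $\Sigma=\sigma^2Q^{-1}$. For $w\in\R^P$ and $S\subseteq J$ let
\[
w^S=w-\Sigma_{\cdot S}\Sigma_{SS}^{-1}w_S,\qquad w^\emptyset=w .
\]
Define a limiting selection rule $S(w)\subseteq J$, which depends only on $w_J$, as follows.
\begin{description}
\item[(GS)] For $r\in J$ let $v_r=(w^{\{r+1,\dots,P\}})_r/(\sigma\xi_r)$, where $\xi_r=((Q[r:r]^{-1})_{rr})^{1/2}$. Let $p(v)$ be the largest $r\in J$ with $|v_r|\ge c_r$, or $p_*$ if there is none. Set $S(w)=\{p(v)+1,\dots,P\}$.
\item[(IC)] $S(w)$ minimizes $w_S'\Sigma_{SS}^{-1}w_S-\Upsilon|S|$ over $S\subseteq J$, with ties broken by the fixed ordering.
\item[(TH)] $S(w)=\{j\in J:|w_j|<c_j\Sigma_{jj}^{1/2}\}$.
\end{description}
For $W\sim N(\gamma,\Sigma)$, let $G_\gamma$ be the cdf of
\[
T=A(W^{S(W)}-\gamma).
\]
For (GS), the next lemma is a locally uniform form of a result of Leeb (2006), quoted as Proposition~2.1 in LP.

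\begin{lemma}\label{limit}
If $\sigma_n\to\sigma$ and $R<\infty$, then
$\sup_{\|\gamma\|\le R}D_{TV}(G_{n,\theta+\gamma/\sqrt n,\sigma_n},G_\gamma)\to0$.
\end{lemma}

\pf{Proof} It suffices to consider sequences $\gamma_n\to\gamma$. Under $(\theta+\gamma_n/\sqrt n,\sigma_n)$, the vector $W_n=\sqrt n(\hat\theta-\theta)$ has the $N(\gamma_n,\sigma_n^2Q_n^{-1})$ density $f_n$. It is independent of $\hat\sigma$, and $\hat\sigma\to\sigma$ in probability. Since
\[
RSS(S)=(n-P)\hat\sigma^2+n\hat\theta_S'((Q_n^{-1})_{SS})^{-1}\hat\theta_S ,
\]
all three procedures have the form $\hat S=S_n(W_n,\hat\sigma)$.

For almost every $w$, convergence $(w_n,\varsigma_n)\to(w,\sigma)$ implies $S_n(w_n,\varsigma_n)=S(w)$ eventually. Indeed, for (GS) the statistic $T_r$ converges to $v_r$ for $r\in J$, and $|T_{p_*}|\to\infty$ if $p_*>\Oo$. For (TH) the $j$-th statistic converges to $w_j/\Sigma_{jj}^{1/2}$ for $j\in J$ and diverges for the other $j>\Oo$. For (IC), $n\log(RSS(S)/RSS(\emptyset))$ converges to $w_S'\Sigma_{SS}^{-1}w_S$ if $S\subseteq J$ and to infinity otherwise. In each case, ties in the limiting rule occur only on a null set.

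For $S\subseteq J$ define $w^{S,n}$ like $w^S$, with $Q_n$ in place of $Q$. Then $\sqrt n(\hat\theta^S-\theta)=W_n^{S,n}$. Let $R_{n,S}w$ agree with $w$ on $S$ and with $w^{S,n}$ off $S$. The linear maps $R_{n,S}$ have determinant one and converge to the analogous map $R_S$. At $(S,y)$ with $S\subseteq J$, the pair $(\hat S,R_{n,\hat S}W_n)$ has density
\[
f_n(R_{n,S}^{-1}y)\,\Prob\big(S_n(R_{n,S}^{-1}y,\hat\sigma)=S\big).
\]
This converges almost everywhere to the density of $(S(W),R_{S(W)}W)$, which has total mass one. Scheff\'e's lemma gives convergence in total variation, and $\Prob(\hat S\subseteq J)\to1$. Setting the coordinates in $S$ to zero shows that $\sqrt n(\hat\theta^{\hat S}-\theta)$ converges to $W^{S(W)}$ in total variation. Changing the mean of $W$ from $\gamma$ to $\gamma_n$ changes the latter law by $o(1)$ in total variation. Finally, apply the map $y\mapsto A(y-\gamma_n)$ to both laws.\qed

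We shall work with the representation
\begin{equation}\label{rep}
T=U+\tau(V)-H\nu,\qquad U\sim N(0,\Sigma_0),\quad V\sim N(\nu,\Omega).
\end{equation}
Here $U$ and $V$ are independent, $\Omega$ is positive definite, $\nu\in\R^J$ is an invertible linear function of $\gamma_J$, and $\Sigma_0,\Omega,H,\tau$ do not depend on $\gamma$. At every point, $\tau$ agrees with one of finitely many linear maps.

To obtain (\ref{rep}), let $U$ be the residual of $A(W-\gamma)$ after linear regression on $W_J-\gamma_J$. Then $\Sigma_0=\sigma^2A_{\cdot J^c}Q_{J^cJ^c}^{-1}A_{\cdot J^c}'$, which is positive definite exactly when (F) holds.

For (IC) and (TH) take $V=W_J$, $\nu=\gamma_J$, and $\Omega=\Sigma_{JJ}$. With $B=A\Sigma_{\cdot J}$ we have
\[
H=B\Omega^{-1},\qquad\tau(v)=Hv-B_{\cdot S}\Omega_{SS}^{-1}v_S\quad\text{at }S=S(v).
\]
For (GS) let $V_r$ be $v_r$ evaluated at $W$. This is the standardized residual of $W_r$ on $W_{r+1},\dots,W_P$. Hence $\Omega$ is the identity matrix, and $\nu_r$ depends only on $\gamma_r,\dots,\gamma_P$. The columns of $H$ are $a_r=\mathrm{Cov}(AW,V_r)=\sigma C^{(r)}/\xi_r$, and
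\begin{equation}\label{repgs}
T=U+\sum_{p_*<r\le p(V)}a_rV_r-\sum_{r\in J}a_r\nu_r .
\end{equation}
The $r$-th test accepts with probability $\pi_r(\nu_r)$, where $\pi_r(x)=\Phi(c_r-x)-\Phi(-c_r-x)$.

For (IC) and (TH) and $I\subseteq J$, let $S_I(v_I)$ be the limiting rule with $I$ in place of $J$. It has three properties:
\begin{itemize}
\item[(P1)] $S_I(v_I)=I$ for $v_I$ in a neighborhood of zero.
\item[(P2)] There is an $M<\infty$ such that $S_I(v_I)=S_{I\setminus\{j\}}(v_{I\setminus\{j\}})$ whenever $j\in I$ and $|v_j|>M$.
\item[(P3)] $S_J(v)\cap K=S_K(v_K)$ for almost every $v$.
\end{itemize}
For (TH) these are immediate. For (IC), (P1) follows from $\Upsilon>0$. For (P2), note that a set containing $j$ has criterion value at least $v_j^2/\Omega_{jj}-\Upsilon|J|$, whereas the empty set has value zero. For (P3), note that $\Omega$ is block diagonal with respect to $K$ and $J\setminus K$, so that the criterion is a sum of two separate criteria.

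We write $G_\nu$ for $G_\gamma$ when convenient. We also write $G^\flat_\nu$ for the convolution of $G_\nu$ with $N(0,I_k)$. It has the representation (\ref{rep}) with $\Sigma_0+I_k$ in place of $\Sigma_0$.

\begin{lemma}\label{reg}
\begin{enumerate}
\item There is a Lipschitz map $\eta:\R^P\to\R^d$ such that
\[
D_{BL}(G_\gamma,G_{\gamma'})\le C\|\eta(\gamma)-\eta(\gamma')\| .
\]
Under (F) the same bound holds for $D_{TV}$. The map $\eta$ is linear and onto for (IC) and (TH), and for (GS) if all elements of $K$ are active. If $d=0$, then $G_\gamma$ does not depend on $\gamma$.
\item For each $t$, the space $\R^P$ is the union of at most $2^k$ convex sets on each of which $\gamma\mapsto G_\gamma(t)$ is Lipschitz.
\item $G^\flat_\nu(t)$ is jointly real analytic in $(\nu,t)$. Under (F), so is $G_\nu(t)$.
\end{enumerate}
\end{lemma}

\pf{Proof} (a) For (IC) and (TH), the columns of $B$ outside $K$ vanish and $\Omega$ is block diagonal. By (P3), $\tau(V)$ is almost surely a function of $V_K$, and $H\nu$ depends only on $\nu_K$. Take $\eta=\nu_K$.

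For (GS), split the inactive elements of $J$ into maximal runs of consecutive integers. By (\ref{repgs}), a run with no active index below it has no effect on $\tau(V)$. Each other run starts at an inactive element of $K$. It affects $\tau(V)$ only through the indicator that all its tests accept. Let $\eta$ consist of the $\nu_r$ with $r$ active and, for each of these runs, the product of the $\pi_r(\nu_r)$ over the run. This is a Lipschitz map with $d$ coordinates. The vector $\tau(V)$ is a fixed function of independent normal and Bernoulli variables whose means are the coordinates of $\eta$.

In both cases, replacing $\gamma$ by $\gamma'$ changes the law of $\tau(V)$ by at most $C\|\eta(\gamma)-\eta(\gamma')\|$ in total variation. The shift $H\nu$ changes by at most a constant times the same norm. A shift by $x$ changes any law by at most $\|x\|$ in $D_{BL}$. Under (F) it changes the law of $U$, and hence that of $U+\tau(V)$, by at most $C\|x\|$ in total variation.

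(b) We have $G_\nu(t)=\Psi(t+H\nu,\nu)$, where $\Psi(y,\nu)=\Prob_\nu(U+\tau(V)\le y)$. The function $\Psi$ is Lipschitz in $\nu$, uniformly in $y$. Each coordinate of $U+\tau(V)$ always equals one of finitely many variables $U_i+\ell(V)$ with $\ell$ linear. Each such variable is either identically zero or normal with a positive variance not depending on $\nu$. Away from zero, each coordinate therefore has a density that is bounded uniformly in $\nu$. Consequently $|\Psi(y,\nu)-\Psi(y',\nu)|\le C\|y-y'\|$ whenever $\{i:y_i\ge0\}=\{i:y_i'\ge0\}$. Now partition $\R^P$ according to the set $\{i:(t+H\nu)_i\ge0\}$.

(c) Under (F), the pair $(U-t-H\nu,V)$ is normal with a fixed non-singular covariance matrix and a mean that is linear in $(\nu,t)$. The number $G_\nu(t)$ is the probability that this pair lies in the fixed Borel set $\{(x,v):x+\tau(v)\le0\}$. Such a probability is analytic in the mean. The same argument applies to $G^\flat_\nu$.\qed

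\section{The Dimension of the Family of Limit Distributions}

Assume $d\ge1$ throughout this appendix. We write $\partial_h=\sum_jh_j\,\partial/\partial\nu_j$.

\begin{lemma}\label{rank}
There is a $\nu$ at which the $d$ functions $t\mapsto\partial G^\flat_\nu(t)/\partial\nu_j$, $j\in K$, are linearly independent. Under (F), the same holds for $G_\nu$.
\end{lemma}

\pf{Proof} In either case the Gaussian component in (\ref{rep}) is non-singular, and $\tau$ grows at most linearly. The cdf thus has a density which, together with its $\nu$-derivatives, has Gaussian tails locally uniformly in $\nu$. If $\partial_h$ annihilates the cdf at all $t$, then it annihilates the density and its Laplace transform. In the case of $G^\flat_\nu$ we divide by the transform of $N(0,I_k)$. We obtain, for every $\lambda\in\R^k$,
\begin{equation}\label{mgf}
\partial_h\,\E\exp(z\lambda'T)=0\qquad\text{for all complex }z .
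\end{equation}
It suffices to find $\lambda$ and $\nu$ for which (\ref{mgf}) has no non-zero real solution $h$ supported on $K$.

\emph{Procedure (GS).} Choose $\lambda$ such that $\alpha_r=\lambda'a_r\ne0$ for all active $r$, and choose $\nu$ with no zero coordinate. For $p_*\le r\le P$, let $p_r$ be the largest $l\in(p_*,r]$ with $|V_l|\ge c_l$, or $p_*$ if there is none. For real $z$ put
\[
R_r(z)=\exp\Big(-\frac{z^2}{2}\sum_{p_*<l\le r}\alpha_l^2\Big)\,
\E\exp\Big(z\sum_{p_*<l\le p_r}\alpha_lV_l-z\sum_{p_*<l\le r}\alpha_l\nu_l\Big).
\]
Then $R_{p_*}=1$, and (\ref{mgf}) implies $\partial_hR_P\equiv0$. Split the expectation according to whether $|V_r|\ge c_r$, and use
\[
\E\big[e^{x(V_r-\nu_r)}\mathbf 1(|V_r|\ge c_r)\big]=e^{x^2/2}(1-\pi_r(\nu_r+x)).
\]
This yields
\begin{equation}\label{rec}
1-R_r(z)=\pi_r(\nu_r+\alpha_rz)-\pi_r(\nu_r)\,e^{-\nu_r\alpha_rz-\alpha_r^2z^2/2}\,R_{r-1}(z).
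\end{equation}
By induction, $R_r$ and its first $\nu$-derivatives are bounded functions of $z$. For inactive $r$, (\ref{rec}) reads $1-R_r=\pi_r(\nu_r)(1-R_{r-1})$.

We prove by induction on $r$ that $\partial_hR_r\equiv0$ implies $h_l=0$ for all $l\le r$. If no index up to $r$ is active, then no such $l$ lies in $K$, and there is nothing to prove. Otherwise let $q$ be the largest active index not exceeding $r$. With $\kappa=\prod_{q<l\le r}\pi_l(\nu_l)>0$ and $x=\alpha_qz$,
\begin{equation}\label{rec2}
1-R_r(z)=\kappa\big[\pi_q(\nu_q+x)-\pi_q(\nu_q)e^{-\nu_qx-x^2/2}R_{q-1}(z)\big].
\end{equation}
As $x\to+\infty$, Mills' ratio gives $\pi_q(\nu_q+x)\sim\phi(\nu_q+x-c_q)/x$ and $(\pi_q'/\pi_q)(\nu_q+x)\sim-x$. Apply $\partial_h$ to (\ref{rec2}) and divide by $\pi_q(\nu_q+x)$. We find
\[
0=\partial_h\kappa+\kappa h_q\,\frac{\pi_q'(\nu_q+x)}{\pi_q(\nu_q+x)}+O(x^2e^{-c_qx}).
\]
Hence $h_q=0$, and then $\partial_h\kappa=0$. If $r>q$, the only element of $K$ in $(q,r]$ is $q+1$. Since $\pi_{q+1}'$ vanishes only at zero, $\partial_h\kappa=0$ forces $h_{q+1}=0$. Now (\ref{rec2}) gives $\partial_hR_{q-1}\equiv0$, and the induction hypothesis applies. Taking $r=P$ gives $h=0$.

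\emph{Procedures (IC) and (TH).} Choose $\lambda$ such that $\beta=B'\lambda$ satisfies $\beta_j\ne0$ whenever the $j$-th column of $B$ is non-zero. Then $j$ is adjacent to $0$ exactly when $\beta_j\ne0$. Put $Z=\lambda'A(W-\gamma)$. For $I\subseteq K$ and real $z$ define
\[
T_I=Z-\beta_S'\Omega_{SS}^{-1}V_S\ \text{ at }S=S_I(V_I),\qquad \chi_I(z,\nu_I)=\E e^{izT_I}.
\]
By (P3) and the block structure, $T_K=\lambda'T$ almost surely. It therefore suffices to prove the following claim.

\begin{quote}
If the subgraph on $\{0\}\cup I$ is connected, then at some $\nu_I$ the functions $z\mapsto\partial\chi_I/\partial\nu_j$, $j\in I$, are linearly independent over the reals.
\end{quote}
We use induction on $|I|$, the empty set being trivial. Let $I\ne\emptyset$ and $\alpha=\Omega_{II}^{-1}\beta_I$. Connectedness gives $\beta_I\ne0$, so $\alpha\ne0$.

\emph{Step 1: there is a $j\in I$ with $\alpha_j\ne0$ whose removal leaves the subgraph connected.} Among the vertices with $\alpha_j\ne0$, take one at maximal distance from $0$ in the subgraph. Suppose that its removal leaves a component $F$ not containing $0$. Every path from $0$ to $F$ passes through $j$. So the vertices of $F$ are farther from $0$ than $j$ is, and $\alpha_F=0$. Choose $l\in F$ adjacent to $j$. All neighbors of $l$ lie in $F\cup\{j\}$. Hence
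\[
0=\beta_l=(\Omega_{II}\alpha)_l=\Omega_{lj}\alpha_j\ne0,
\]
a contradiction. Fix this $j$ and put $I'=I\setminus\{j\}$.

\emph{Step 2: at any $\nu_I$, the relation $\partial_h\chi_I\equiv0$ implies $\alpha'h=0$.} Write $Z=Z_0+\alpha'(V_I-\nu_I)$. Here $Z_0$ is centered normal and independent of $V_I$. Its characteristic function $\chi^0$ has no zeros and does not depend on $\nu$. Thus
\[
\chi_I(z,\nu_I)=\chi^0(z)\,e^{-iz\alpha'\nu_I}\,\E e^{iz\tau_I(V_I)},
\]
where $\tau_I(v)=\alpha'v-\beta_S'\Omega_{SS}^{-1}v_S$ at $S=S_I(v)$. Differentiating the normal density of $V_I$, we see that $\partial_h\chi_I\equiv0$ is equivalent to
\[
iz\,(\alpha'h)\,\E e^{iz\tau_I(V_I)}=\E\big[h'\Omega_{II}^{-1}(V_I-\nu_I)\,e^{iz\tau_I(V_I)}\big]\quad\text{for all real }z.
\]
The right-hand side is bounded in $z$. If $\alpha'h\ne0$, the characteristic function of $\tau_I(V_I)$ tends to zero at infinity, so $\tau_I(V_I)$ has no atom. But $\tau_I$ vanishes where $S_I=I$, and this event has positive probability by (P1).

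\emph{Step 3: the limit $\nu_j\to\infty$.} Fix $\nu_{I'}$ as supplied by the induction hypothesis. By (P2),
\[
\chi_I-\chi_{I'}=\chi^0(z)\,e^{-iz\alpha'\nu_I}\,\E\big[\Delta_z(V_I)\mathbf 1(|V_j|\le M)\big],
\]
where the function $\Delta_z$ does not depend on $\nu$ and $|\Delta_z|\le2$. By the Cauchy--Schwarz inequality, each first $\nu$-derivative of this expression is at most $C(1+|z|)\Prob(|V_j|\le M)^{1/2}$ in absolute value. As $\nu_j\to\infty$ we therefore have, for every $z$,
\[
\partial\chi_I/\partial\nu_j\to0,\qquad \partial\chi_I/\partial\nu_l\to\partial\chi_{I'}/\partial\nu_l\quad(l\in I').
\]
Suppose that the claim fails for $I$. Then along a sequence $\nu_j\to\infty$ there are unit vectors $h$ with $\partial_h\chi_I\equiv0$. Passing to a subsequence, they converge to a unit vector $h^*$. The last display gives $\sum_{l\in I'}h^*_l\,\partial\chi_{I'}/\partial\nu_l\equiv0$. Hence $h^*_{I'}=0$ and $|h^*_j|=1$. Step~2 gives $\alpha'h^*=0$, which contradicts $\alpha_j\ne0$.\qed

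For a scalar parameter of interest and procedure (GS), the arguments of the cdf can be prescribed.

\begin{lemma}\label{every}
Consider (GS) with $k=1$, and assume (F). If $m\le d$ and $t_1<\dots<t_m$, then the Jacobian of $(G_\nu(t_l))_{l\le m}$ with respect to $\nu_K$ has rank $m$ at some $\nu$.
\end{lemma}

\pf{Proof} We prove this for all families (\ref{repgs}) with $\omega^2=\mathrm{Var}(U)>0$, by induction on the number of active indices. If there is none, then $m=d=0$ and the assertion is empty.

Let $q$ be the smallest active index, and write $a=a_q$, $c=c_q$, $x=\nu_q$. Changing the signs of $a_q,V_q,\nu_q$ if necessary, assume $a>0$. Let $\tilde G_\nu$ be the family obtained by replacing $p_*$ by $q$ and $U$ by $U+a(V_q-x)$. Let $\tilde K$ be its set (\ref{dgs}) and $\tilde d=|\tilde K|$. Then $K\setminus\tilde K$ equals $\{q,q+1\}$ if $q<P$ and $q+1$ is inactive, and it equals $\{q\}$ otherwise. The cdf $\tilde G_\nu$ does not depend on the coordinates in $K\setminus\tilde K$.

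The two versions of $T$ differ only if all tests with index at least $q$ accept. With $y_l=t_l+\sum_{r>q}a_r\nu_r$ and $\kappa=\prod_{r>q}\pi_r(\nu_r)$, it follows that
\begin{gather}
G_\nu(t_l)=\tilde G_\nu(t_l)+\kappa\,e(y_l,x),\label{split}\\
e(y,x)=\int_{-c}^{c}\Big[\Phi\Big(\frac{y+ax}{\omega}\Big)-\Phi\Big(\frac{y+ax-a\zeta}{\omega}\Big)\Big]\phi(\zeta-x)\,d\zeta .\notag
\end{gather}
Both $e$ and $\partial e/\partial y$ are $O(\pi_q(x))$. So, as $x\to\infty$, the derivatives of $G_\nu(t_l)$ with respect to $\nu_{\tilde K}$ converge to those of $\tilde G_\nu(t_l)$. This settles the case $m\le\tilde d$.

For the other case we need the behavior of $e$ as $x\to\infty$. Writing the bracket as an oriented integral of a normal density gives $e(y,x)=\omega^{-1}\phi((y+ax)/\omega)\,\phi(x)\,\Lambda(y,x)$, where
\[
\Lambda(y,x)=\int_{-c}^c\int_0^{a\zeta}\exp\Big\{x\Big(\zeta+\frac{av}{\omega^2}\Big)+\frac{yv}{\omega^2}-\frac{v^2}{2\omega^2}-\frac{\zeta^2}{2}\Big\}\,dv\,d\zeta .
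\]
The contribution of $\zeta<0$ stays bounded. The contribution of $\zeta>0$ is positive and diverges. Its normalized mass concentrates at $(\zeta,v)=(c,ac)$, the unique maximizer of $\zeta+av/\omega^2$. Therefore $\Lambda>0$ for large $x$, $\partial_x\log\Lambda\to c(1+a^2/\omega^2)$, and $\Lambda(y',x)/\Lambda(y,x)\to\exp((y'-y)ac/\omega^2)$. For fixed $y<y'$ we conclude that
\begin{equation}\label{asy}
\frac{e(y',x)}{e(y,x)}\to0,\qquad
\partial_x\log e(y,x)=-\Big(1+\frac{a^2}{\omega^2}\Big)(x-c)-\frac{ay}{\omega^2}+o(1).
\end{equation}

Now let $f=m-\tilde d\in\{1,2\}$. By induction, choose $(\nu_r)_{r>q}$ such that the Jacobian of $(\tilde G_\nu(t_l))_{f<l\le m}$ with respect to $\nu_{\tilde K}$ is non-singular. (An empty determinant equals one.) If $f=2$, then $q+1$ is inactive and we may also take $\nu_{q+1}\ne0$. Consider the $m\times m$ Jacobian of $(G_\nu(t_l))_{l\le m}$ with respect to $\nu_q,\dots,\nu_{q+f-1}$ and $\nu_{\tilde K}$. Expand its determinant along the first $f$ columns.

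If $f=1$, the entries of the first column are $\kappa\,\partial_xe(y_l,x)$. If $f=2$, then by (\ref{split}) and (\ref{asy}) the minor of the first two columns in rows $l<l'$ is
\[
\kappa\,\frac{\partial\kappa}{\partial\nu_{q+1}}\;e(y_l,x)\,e(y_{l'},x)\Big[\frac{a(y_{l'}-y_l)}{\omega^2}+o(1)\Big],
\]
and $\partial\kappa/\partial\nu_{q+1}\ne0$. In both cases (\ref{asy}) shows that the minor in rows $1,\dots,f$ is non-zero for large $x$, and that all other minors of these columns are of smaller order. All complementary minors converge, and the one in rows $f+1,\dots,m$ has a non-zero limit. Hence the determinant is non-zero for large $x$.\qed

Without (F), the function $\gamma\mapsto G_\gamma(t)$ may have jumps. Lemma~A.4 of LP, which builds on Leeb (2002), shows for (GS) that it is not constant. We must also rule out that it is a step function.

\begin{lemma}\label{one}
For every $t\in\R^k$ there is a line segment on which $\gamma\mapsto G_\gamma(t)$ is continuous and not constant. For (GS) it can be chosen in $M_{q^*}$. Under (F) it can in addition be chosen inside any ball around zero.
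\end{lemma}

\pf{Proof} Let $\mathcal V=M_{q^*}$ for (GS) and $\mathcal V=\R^P$ otherwise. We show that $g(\gamma)=G_\gamma(t)$ takes infinitely many values on $\mathcal V$. Then $g$ is non-constant on the intersection of $\mathcal V$ with one of the convex sets of Lemma~\ref{reg}(b), which provides the segment. Under (F), $g$ is analytic on $\mathcal V$ and hence non-constant on every ball in $\mathcal V$.

For (GS) put $q=q^*$, $a=a_q$, $c=c_q$, and $V_*=V_q$. Fix $\nu_q=x$ and $\nu_r=0$ for $r>q$, so that $\gamma\in\mathcal V$. If $q-1\in J$, let $\nu_{q-1}\to\infty$. Put $\kappa=\prod_{r>q}\pi_r(0)$.

For (IC) and (TH), choose $j$ adjacent to $0$. Put $V_*=V_j/\Omega_{jj}^{1/2}$, $a=B_{\cdot j}/\Omega_{jj}^{1/2}$, $\kappa=1$, and $c=\Upsilon^{1/2}$ or $c=c_j$, respectively. Fix the mean $x$ of $V_*$, let all other coordinates of $\nu$ tend to infinity, and use (P2).

In each case $a\ne0$, and $U_*=A(W-\gamma)-a(V_*-x)$ is centered normal and independent of $V_*$. For (GS) it is also independent of $(V_r)_{r\ge q}$. Put $F(x)=\Prob(U_*\le t+ax)$. Along the parameters just described, $g(\gamma)$ converges to
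\[
\int F(y)\phi(y)\,dy+\kappa\,e(x),\qquad\text{where}\quad
e(x)=\int_{-c}^c[F(x)-F(x+y)]\,\phi(x+y)\,dy .
\]
These limits lie in the closure of $g(\mathcal V)$. So it suffices to show that $e$ takes infinitely many values.

Marginals of log-concave functions are log-concave (Pr\'ekopa (1973)). Writing $U_*$ as a linear image of a standard normal vector, we see that $F$ is log-concave. Moreover $\int F\phi=\Prob(A(W-\gamma)\le t)>0$, since $A$ has rank $k$. Thus $\{F>0\}$ is an interval with non-empty interior. Since $a\ne0$, the function $F$ tends to zero at $-\infty$ or at $+\infty$. By reflection assume the former, and let $x_0=\inf\{F>0\}$.

If $x_0$ is finite, then $e(x)=-\int_{x-c}^{x+c}F\phi$ for $x<x_0$. This function is continuous, zero at $x_0-c$, and negative on $(x_0-c,x_0)$. It therefore takes infinitely many values.

If $x_0=-\infty$, concavity shows that $\log F$ has slope at least some $\varepsilon>0$ on a left half-line. For all sufficiently negative $x$ we then have $F(x+y)\ge(1+\varepsilon y)F(x)$ for $0\le y\le c$. Hence
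\[
\frac{e(x)}{F(x)}\le\int_{-c}^0\phi(x+y)\,dy-\varepsilon\int_0^cy\,\phi(x+y)\,dy
\le c\,\phi(x)-\frac{\varepsilon c^2}{4}\,\phi(x+c/2),
\]
which is negative for sufficiently negative $x$. Since also $e(x)\to0$ as $x\to-\infty$, the function $e$ again takes infinitely many values.\qed

\section{Proofs for Sections \ref{gs} and \ref{aic}}

Each distance $D$ satisfies the triangle inequality and $D\le2D_{TV}$. Lemma~\ref{limit} therefore gives
\begin{equation}\label{approx}
\sup_{\|\gamma\|\le\rho}D(G_{n,\theta+\gamma/\sqrt n,\sigma},G_\gamma)\to0 .
\end{equation}
The next lemma is the usual passage from packing and covering numbers to risk bounds, in the form needed here.

\begin{lemma}\label{pack}
\begin{enumerate}
\item Let $\Gamma$ be a subset of $\{\|\gamma\|<\rho\}$ that lies in an $r$-dimensional affine subspace. Suppose there is a $b>0$ such that, for each $\delta>0$, the set $\Gamma$ contains at least $(b/\delta)^r$ points whose cdfs $G_\gamma$ have pairwise $D$-distance at least $3\delta$. Then (\ref{up}) holds, even if $\vartheta$ is restricted to $\theta+\Gamma/\sqrt n$.
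\item Suppose that for all $\varepsilon,\delta>0$, every ball of radius $\varepsilon$ in $\R^P$ contains at most $C(1+\varepsilon/\delta)^r$ points $\gamma_i$ such that $\min_iD(G_{\gamma_i},G_\gamma)\le\delta/2$ for all $\gamma$ in the ball. Then (\ref{low}) holds and is attained by non-randomized estimators.
\end{enumerate}
\end{lemma}

\pf{Proof} (a) Take such points $\gamma_1,\dots,\gamma_N$, and let $f_i$ be the density of the data under $\theta+\gamma_i/\sqrt n$. By (\ref{approx}), the $N$ estimands are more than $2\delta$ apart for large $n$. Given an estimator, let $\psi_i$ be the conditional probability, given the data, that it is within $\delta$ of the $i$-th estimand. Then $\sum_i\psi_i\le1$, and so
\[
N\min_i\int\psi_if_i\le\int\max_if_i .
\]
After division by $\sigma$, the stacked data are normal with covariance $I_{nL}$. Their $N$ mean vectors lie in an $r$-dimensional affine subspace, within distance $R\sqrt L$ of one another. Since $Q_n$ converges, $R$ can be chosen independently of $n$, $L$, and $\delta$. Translate and rotate the sample space, and integrate out the coordinates orthogonal to this subspace. This gives, for large $n$,
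\begin{equation}\label{test}
s_n(\delta,L)\le\frac1N\Big(\int\sup_{|\mu|\le R\sqrt L}\phi(x-\mu)\,dx\Big)^r
=\frac1N\Big(1+\frac{2R\sqrt L}{\sqrt{2\pi}}\Big)^r .
\end{equation}
Together with $N\ge(b/\delta)^r$, $L\ge1$, and $s_n\le1$, this proves (\ref{up}).

(b) Under $\vartheta=\theta+\gamma/\sqrt n$, the statistic $\hat\gamma=\sqrt n(\bar\theta-\theta)$ is $N(\gamma,\sigma^2Q_n^{-1}/L)$. Round it to a nearest point $\check\gamma$ of the lattice $L^{-1/2}\mathbf Z^P$. There is an $R$, independent of $n$, $L$, and $\gamma$, such that $\|\check\gamma-\gamma\|<\varepsilon:=R/\sqrt L$ with probability at least $1/2$. For each lattice point, fix a list of points $\gamma_i$ as in the hypothesis for the $\varepsilon$-ball around it. Report $G_{\gamma_i}$, with $\gamma_i$ drawn uniformly from the list belonging to $\check\gamma$. By (\ref{approx}), for large $n$ and all $\|\gamma\|<\rho$, the success probability is at least
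\[
\frac{1}{2C}\Big(1+\frac{R}{\delta\sqrt L}\Big)^{-r}\ge\frac{\min\{1,\delta\sqrt L\}^r}{2C(1+R)^r}.
\]
The random draw can be made a function of $RSS(\emptyset)/\sigma^2$ from the first sample, because this variable is $\chi^2_{n-P}$ and independent of $\hat\gamma$.\qed

\pf{Proof of Theorems \ref{main} and \ref{main2}} The case $d=0$ and the bootstrap are treated in the two proofs that follow. Let $d\ge1$.

\emph{Attainability.} We verify the hypothesis of Lemma~\ref{pack}(b). The map $\eta$ of Lemma~\ref{reg}(a) sends a ball of radius $\varepsilon$ to a subset of $\R^d$ of diameter at most $C\varepsilon$. Cover this set by $C(1+\varepsilon/\delta)^d$ cubes whose side is a sufficiently small multiple of $\delta$, and pick one preimage in the ball for each cube that is hit. This gives $r=d$ for $D_{BL}$, and under (F) for all our distances. Under (F) the map $\gamma\mapsto(G_\gamma(t_l))_{l\le m}$ is Lipschitz, so the same argument also gives $r=m$ for $D_{t_1,\dots,t_m}$. Finally, with or without (F), Lemma~\ref{reg}(b) shows that the values $G_\gamma(t)$ over the ball lie in $2^k$ intervals of length $C\varepsilon$. This gives $r=1$ for $D_t$.

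\emph{Impossibility in part (a).} Let $\Gamma$ be the segment of Lemma~\ref{one}, and choose $\rho_0$ such that $\Gamma\subseteq\{\|\gamma\|<\rho_0\}$. Under (F), choose $\Gamma$ inside the given ball instead. The values $G_\gamma(t)$, $\gamma\in\Gamma$, fill an interval of some length $\ell>0$. This interval contains $\lfloor\ell/(3\delta)\rfloor+1$ points with spacing $3\delta$. Lemma~\ref{pack}(a) applies with $r=1$. For (GS) we have $\theta+\Gamma/\sqrt n\subseteq M_{q^*}$, which gives the assertion about the restricted parameter set.

\emph{Impossibility in part (b).} Let $r=\min\{m,d\}$. For $I\subseteq K$ with $|I|=r$, put
\[
\Delta_I(\nu;t_1,\dots,t_r)=\det\big(\partial G_\nu(t_l)/\partial\nu_j\big)_{l\le r,\ j\in I}.
\]
This function is analytic by Lemma~\ref{reg}(c). Any $r$ linearly independent functions have a non-singular matrix of values at some $r$ points. So at the $\nu$ of Lemma~\ref{rank}, $\Delta_I$ is not identically zero in $(t_1,\dots,t_r)$, and it is therefore non-zero for almost every such tuple. For (GS) with $k=1$ and any distinct arguments, Lemma~\ref{every} provides $I$ and $\nu$ with $\Delta_I\ne0$.

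Fix a tuple of either kind. Since $\gamma\mapsto\nu$ is linear and onto, $\Delta_I$ is an analytic function of $\gamma$ that is not identically zero. It is thus non-zero at some $\gamma_0$ with $\|\gamma_0\|<\rho$. Choose an affine map $x\mapsto\gamma(x)$ on $\R^I$ with $\gamma(0)=\gamma_0$ that adds $x$ to $\nu_I$ and leaves the other coordinates of $\nu$ fixed. By the inverse function theorem there are $\ell,b_0>0$ such that $\Gamma=\gamma([0,\ell]^I)$ lies in the open $\rho$-ball and
\begin{equation}\label{sep}
\max_{l\le r}|G_{\gamma(x)}(t_l)-G_{\gamma(x')}(t_l)|\ge b_0\max_{j\in I}|x_j-x'_j|\qquad(x,x'\in[0,\ell]^I).
\end{equation}
A grid of spacing $3\delta/b_0$ in this cube has at least $(\ell b_0/(3\delta))^r$ points. Lemma~\ref{pack}(a) gives (\ref{up}).

\emph{Impossibility in part (c).} Apply the preceding argument to $G^\flat_\nu$ with $r=d$. This does not require (F), and it gives (\ref{sep}) for $G^\flat$ at some tuple. For any cdf $G$ and $\mathcal N\sim N(0,I_k)$,
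\[
G^\flat(t)=\E\,G(t-\mathcal N)=\int\prod_{i=1}^k\Phi(t_i-y_i)\,G(dy),
\]
where $t_i$ and $y_i$ denote coordinates. The integrand is bounded and Lipschitz. Hence $|G^\flat_\gamma(t)-G^\flat_{\gamma'}(t)|\le C\,D(G_\gamma,G_{\gamma'})$ for each of $D_{BL}$, $D_\infty$, and $D_{TV}$. Lemma~\ref{pack}(a) applies with $r=d$.

All constants above involve $\theta$ only through the family $(G_\gamma)$, and hence only through $J$.\qed

\pf{Proof of Proposition \ref{zero}} For each of the three procedures, $d=0$ implies $G_\gamma=G_0$ for all $\gamma$, by Lemma~\ref{reg}(a). By (\ref{approx}), the constant estimator $G_0$ is eventually within $\delta$ of every estimand in (\ref{succ}).\qed

\pf{Proof of Proposition \ref{boot}} The argument covers (IC) and (TH) as well, since it only uses that $\eta$ is linear and onto. The statistic $\hat\gamma=\sqrt n(\bar\theta-\theta)$ is tight uniformly in $\|\gamma\|<\rho$. Also $\hat\sigma\to\sigma$ in probability, and the law of $\hat\sigma$ does not depend on $\gamma$. Lemma~\ref{limit} holds for every sequence $\sigma_n\to\sigma$, so $D(G_{n,\bar\theta,\hat\sigma},G_{\hat\gamma})\to0$ in probability, uniformly in $\|\gamma\|<\rho$. By (\ref{approx}) and Lemma~\ref{reg}(a), the worst-case success probability is at least
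\[
\Prob\big(C\|\eta(\hat\gamma-\gamma)\|\le\delta/2\big)-o(1).
\]
The law of $\sqrt L\,\eta(\hat\gamma-\gamma)$ depends neither on $\gamma$ nor on $L$, and it converges to a centered non-singular normal law on $\R^d$. The limit of the displayed probability is therefore at least a constant multiple of $\min\{1,\delta\sqrt L\}^d$.\qed

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Esposito, A.~R. (2026): Minimax quantile bounds via information measures. arXiv:2608.20857.

Esposito, A.~R., Vandenbroucque, A. \& M. Gastpar (2023): Lower bounds on the Bayesian risk via information measures. arXiv:2303.12497.

Guntuboyina, A. (2011): Lower bounds for the minimax risk using $f$-divergences, and applications. \emph{IEEE Transactions on Information Theory} 57, 2386--2399.

Leeb, H. (2002): On a differential equation with advanced and retarded arguments. \emph{Communications on Applied Nonlinear Analysis} 9, 77--86.

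Leeb, H. (2006): The distribution of a linear predictor after model selection: unconditional finite-sample distributions and asymptotic approximations. \emph{IMS Lecture Notes--Monograph Series} 49, 291--311.

Leeb, H. \& B.~M. P\"otscher (2003): The finite-sample distribution of post-model-selection estimators and uniform versus nonuniform approximations. \emph{Econometric Theory} 19, 100--142.

Leeb, H. \& B.~M. P\"otscher (2006a): Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. \emph{Econometric Theory} 22, 69--97.

Leeb, H. \& B.~M. P\"otscher (2006b): Can one estimate the conditional distribution of post-model-selection estimators? \emph{Annals of Statistics} 34, 2554--2591.

Leeb, H. \& B.~M. P\"otscher (2008): Can one estimate the unconditional distribution of post-model-selection estimators? \emph{Econometric Theory} 24, 338--376. arXiv:0704.1584.

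P\"otscher, B.~M. (1991): Effects of model selection on inference. \emph{Econometric Theory} 7, 163--185.

P\"otscher, B.~M. (2006): The distribution of model averaging estimators and an impossibility result regarding its estimation. \emph{IMS Lecture Notes--Monograph Series} 52, 113--129.

P\"otscher, B.~M. \& H. Leeb (2009): On the distribution of penalized maximum likelihood estimators: the LASSO, SCAD, and thresholding. \emph{Journal of Multivariate Analysis} 100, 2065--2082.

P\"otscher, B.~M. \& U. Schneider (2009): On the distribution of the adaptive LASSO estimator. \emph{Journal of Statistical Planning and Inference} 139, 2775--2790.

Pr\'ekopa, A. (1973): On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)} 34, 335--343.

Sen, P.~K. (1979): Asymptotic properties of maximum likelihood estimators based on conditional specification. \emph{Annals of Statistics} 7, 1019--1033.

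\endgroup
\end{document}
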